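# A Dichotomy for Drastic Responsibility Measures of Queries with Guarded Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three versions of the drastic Shapley value have been proposed for unions of conjunctive queries with negation (UCQ¬s): the signed and positive measures of Bienvenu, Figueira and Lafourcade, and the impact-based measure of Reshef, Kimelfeld and Livshits. We study their data complexity on databases without exogenous facts. For each measure and every UCQ¬ whose negated atoms and inequalities are guarded, we prove that computing the score is either in FP or #P-hard. Self-joins, constants, arbitrary arities and relations of both polarities are allowed. For the signed measure, guardedness cannot be dropped: we give an unguarded query that is neither in FP nor #P-hard, unless #P₁ ⊆ FP or the polynomial hierarchy collapses. For UCQs without negation or inequalities, the classification is effective. We also exhibit such a query whose Shapley value is #P-hard with exogenous facts but in FP without them.

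## 1 Introduction

A responsibility measure explains a query answer by giving each fact a score. The most studied one is the *drastic Shapley value*, the expected change in the truth value of the query when the fact arrives in a random order. Negation leaves room for several definitions. In the *signed* measure of [7], present and absent facts are both players. In the *positive* measure of [7], only present facts play, and negated atoms are read in the full database. In the *impact* measure of [19], negated atoms are read in the current coalition.

As an illustration, consider
$$q_0=\exists x,y\; S(x,y)\wedge\neg A(x)\wedge\neg B(y),$$
which asks whether an unaudited supplier ships to an unbonded warehouse. The positive measure divides the score equally among the offending shipments, and is trivial to compute. The other two measures turn out to be #P-hard on $q_0$ (Example 4.2). We would like to settle such questions for all queries at once.

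The difficulty lies mainly in the lower bounds. The usual reductions freeze part of the database by declaring it *exogenous*, and the measures of [7] have no exogenous facts. Indeed, [7] asks whether any conjunctive query is #P-hard in this setting. It also points out a second obstacle for the signed measure: a reduction cannot delete a player, because removing a fact creates its negation. We overcome both obstacles for guarded queries.

**Related Work.** With exogenous facts, dichotomies have been shown for self-join-free conjunctive queries [16], for their extension with negation under the impact measure [19], and for connected constant-free UCQs [6]. Safe UCQs in the sense of Dalvi and Suciu [9] are tractable [10]. Without exogenous facts, [6] gives reductions under an additional hypothesis, and [7] gives sufficient conditions for tractability and one hard unguarded query for the positive measure.

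The related problem of counting satisfying sub-databases is hard for non-hierarchical self-join-free queries [3], for certain unsafe UCQs [15], and for unbounded homomorphism-closed graph queries [1].

Several of our tools have well-known origins:

- Our expansions combine the Möbius inversion of [9] with gluing algebras as in [13].
- The decoupling condition descends from the 2×2 determinant of [15].
- Rank-one criteria and interpolation by parallel edges come from [8, 11].
- Cancellation by automorphisms of prime order is standard in modular counting [12].
- The cut identity of Section 5.2 is a numerical relative of dissociation [2].

**Contributions.** Our main result, Theorem 4.1, is an FP/#P-hard dichotomy for each of the three measures, without exogenous facts, on all UCQ¬s whose negated atoms and inequalities are guarded.

Section 3 does most of the work. It decomposes the influence of a player into multiplicative functions, called characters, and shows that one kind of identity between pairs of facts governs their complexity. Section 4 transfers the classification to Shapley values. It also shows that the signed dichotomy fails for unguarded queries, assuming #P₁ ⊄ FP and that the polynomial hierarchy does not collapse (Theorem 4.3).

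Section 5 concerns UCQs without negation or inequalities. It gives a query that is hard with exogenous facts and easy without them (Theorem 5.1), and an algorithm that classifies any given UCQ (Theorem 5.2).

## 2 Preliminaries

**Queries.** A *database* is a finite set of facts over a fixed schema. We write $\mathrm{const}(\cdot)$ for the set of constants of an object. A fact is *over* a set $H$ if all its constants lie in $H$.

A CQ¬ is an existentially closed conjunction of positive atoms, negated atoms and inequalities, in which every variable occurs in a positive atom. A UCQ¬ is a finite disjunction of CQ¬s. A UCQ is a UCQ¬ with positive atoms only.

A UCQ¬ is *guarded* if, for each negated atom and each inequality, its variables (if any) occur together in one positive atom of the same disjunct. Unlike [7], we impose this on inequalities too. Every UCQ is guarded.

We fix a query $q$ and let $C=\mathrm{const}(q)$. Let $r$ be the largest arity and $m$ the largest number of atoms in a disjunct. Complexity means data complexity, and reductions are polynomial-time Turing reductions.

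**The Three Measures.** The query $q^\pm$ is obtained from $q$ by replacing positive atoms $R(\bar t)$ with $+R(\bar t)$ and negated atoms with $-R(\bar t)$, where $+R$ and $-R$ are new relations. Let $D^-$ be the set of facts over $\mathrm{const}(D)\cup C$ that are not in $D$. This agrees with [7] when the constants of $q$ occur in $D$. Each measure is the Shapley value of a 0/1 game.

| Measure | Players | A coalition $S$ wins if |
|---|---|---|
| signed | $+D\cup -D^-$ | $S\models q^\pm$ |
| positive | $D$ | $+S\cup -D^-\models q^\pm$ |
| impact | $D$ | $S\models q$ |

For UCQs, all three give the facts of $D$ their usual drastic Shapley value.

**Random Worlds.** We treat the three games together through a random set $W(D)$ of signed facts. Every fact $\gamma$ tosses an independent coin with success probability $p$ and contributes as follows.

| Measure | $\gamma\in D$ | $\gamma\notin D$ |
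|---|---|---|
| signed | $+\gamma$ on success | $-\gamma$ on success |
| positive | $+\gamma$ on success | always $-\gamma$ |
| impact | $+\gamma$ on success, $-\gamma$ on failure | always $-\gamma$ |

Only facts over $\mathrm{const}(D)\cup C$ matter. We have $W(D)\models q^\pm$ exactly when the coalition of successful players wins.

The *influence* $I_\alpha(D;p)$ is the probability of this event given that the coin of $\alpha$ succeeds, minus its probability given that the coin fails. By Owen's formula [17], the score of a player $\alpha$ is
$$\mathrm{Sh}(D,\alpha)=\int_0^1 I_\alpha(D;p)\,dp. \tag{1}$$

## 3 Classifying Queries via Characters

Throughout this section $q$ is guarded and one of the three measures is fixed. The parameter $p$ is either a fixed rational in $(0,1)$ or an indeterminate. In the second case, called *generic*, we work over $\mathbb Q(p)$, and computing a probability means computing a polynomial in $p$.

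### 3.1 Characters and Decoupling

Let $H\supseteq C$ be a finite set of constants. An *$H$-gadget* is a database with no fact over $H$. The sum $X\oplus Y$ of two gadgets is their union after renaming apart their constants outside $H$.

Take a disjunct of $q^\pm$ and substitute constants of $H$ for some of its variables. Split the atoms that still have variables into classes connected through shared variables. Each class is an *$H$-component*. A *match* of a component is a satisfying assignment that sends all its variables outside $H$. Guardedness gives the following property.

> **(G)** Each negative atom or inequality of a component has a positive guard in the same component. In a match, every constant of its image lies in $C$ or in the image of the guard.

An *$H$-clause* $\varphi$ is a possibly empty disjunction of $H$-components, and it holds if one of them has a match. Its *character* is the function on $H$-gadgets
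$$\chi_\varphi(X)=\Pr[W(X)\not\models\varphi].$$

**Lemma 3.1.** *Every character satisfies $\chi(X\oplus Y)=\chi(X)\chi(Y)$. Moreover $\chi(X)\ge(1-p)^{|X|}>0$ for $p\in(0,1)$.*

*Proof.* By (G), the variables of a component are connected through positive atoms. A match in $W(X\oplus Y)$ therefore sends them all into $X$ or all into $Y$. These two kinds of matches depend on disjoint sets of coins, whose contributions are as in $W(X)$ and $W(Y)$. For the lower bound, a world with no positive fact has no match. ∎

**Lemma 3.2.** *Let $f$ be one of the following functions on $H'$-gadgets.*

- *(a) $X\mapsto\chi(D_0\cup X)$, where $\chi$ is an $H$-character, $H\subsetneq H'$, and $D_0$ is an $H$-gadget over $H'$.*
- *(b) $X\mapsto I_\alpha(D_0\cup X)$, where $H'=C\cup\mathrm{const}(\alpha)$ and $D_0$ is a database over $H'$. Here $D_0$ contains the fact underlying $\alpha$ exactly when $\alpha$ is not a negative player.*

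*Then $f$ has a unique expansion $f=\sum_i c_i\chi_i$ with distinct $H'$-characters $\chi_i$ and nonzero coefficients $c_i$, which are polynomials in $p$. Each $\chi_i(X)$ is a fixed linear combination of values $f(X\oplus Y_j)$, for finitely many fixed gadgets $Y_j$.*

*Proof.* Split the assignments according to which variables they send into $H'$, and to which constants. The event under consideration becomes a Boolean combination of $H'$-components and of signed facts over $H'$. The latter are independent of the former, and their law depends only on $D_0$.

Condition on them. Any Boolean function of the components is an integer combination of products of their negations, that is, of indicators $[W\not\models\varphi]$. Taking expectations and merging equal characters gives the expansion.

Distinct multiplicative functions on a monoid are linearly independent (Dedekind's lemma). This gives uniqueness. It also gives gadgets $Y_j$ for which the matrix $(\chi_i(Y_j))_{i,j}$ is invertible. We can then solve the equations $f(X\oplus Y_j)=\sum_i c_i\chi_i(Y_j)\chi_i(X)$. ∎

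In case (a) the $\chi_i$ are *children* of $\chi$. The *descendants* of $\chi$ are $\chi$ itself, its children, their children, and so on. In case (b) the $\chi_i$ are *initial characters* of $q$. Up to renaming constants, there are finitely many initial characters.

**Definition 3.3.** A fact $\alpha\in X$ is *exposed* if its relation is not negated in $q$, or if no $\gamma\in X$ has $\mathrm{const}(\gamma)\setminus C\supsetneq\mathrm{const}(\alpha)\setminus C$. An $H$-character $\chi$ is *decoupled* if
$$\chi(X)\,\chi(X\setminus\{\alpha,\beta\})=\chi(X\setminus\{\alpha\})\,\chi(X\setminus\{\beta\}) \tag{2}$$
for every $H$-gadget $X$ and all exposed $\alpha,\beta\in X$ that share no constant outside $H$. It is *tame* if all its descendants are decoupled.

**Example 3.4.** Consider $q_0$ under the positive measure, with $H=\varnothing$. Its character is $(1-p)^{n(X)}$, where $n(X)$ counts the offending shipments. Identity (2) fails for the facts $A(a)$ and $B(b)$ of $\{A(a),S(a,b),B(b)\}$, although the character is easy to compute. These facts merely annotate $S(a,b)$. They are not exposed, so the definition ignores them.

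**Theorem 3.5.** *For a guarded query, every tame character is computable in polynomial time, and every other character is #P-hard. In the generic case, a character that is not tame is #P-hard at all but finitely many rational values of $p$ in $(0,1)$.*

### 3.2 Computing Tame Characters

For a set $T$ of facts and a set $E$ of constants, let $T[E]$ be the set of facts of $T$ that contain every constant of $E$.

**Lemma 3.6.** *Let $\chi$ be a tame $H$-character, let $T$ be a set of exposed facts of a gadget $X$, and let $X_0=X\setminus T$. Then*
$$\frac{\chi(X)}{\chi(X_0)}=\prod_{E\ne\varnothing,\ E\cap H=\varnothing}\left(\frac{\chi(X_0\cup T[E])}{\chi(X_0)}\right)^{(-1)^{|E|+1}}. \tag{3}$$

*Proof.* For $S\subseteq X$ put $\Delta_S\chi(X)=\prod_{S'\subseteq S}\chi(X\setminus S')^{(-1)^{|S'|}}$.

*Claim.* If $S$ is a nonempty set of exposed facts of $X$, and no constant outside $H$ occurs in all of them, then $\Delta_S\chi(X)=1$.

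Choose $\alpha\in S$ with the least number $k$ of constants outside $H$. We use induction on $k$. Let $a\notin H$ be a constant of $\alpha$, and let $\beta\in S$ be a fact that omits $a$.

If $k=1$, then $\alpha$ and $\beta$ share no constant outside $H$. The quantity $\Delta_S\chi(X)$ is a product of terms $\Delta_{\{\alpha,\beta\}}\chi(X\setminus S')^{\pm1}$, and each equals 1 by (2).

If $k\ge2$, let $H'=H\cup\{a\}$ and write $X=D_0\cup X'$, where $D_0$ consists of the facts over $H'$. Then $S\subseteq X'$. Expand $\chi(D_0\cup\cdot)=\sum_i c_i\chi_i$. Fix $U$ with $\beta\in U\subseteq X'$. For an $H'$-gadget $Y$, consider the ratio
$$\rho(Y)=\frac{\chi(D_0\cup(U\oplus Y))}{\chi(D_0\cup((U\setminus\{\beta\})\oplus Y))}.$$

Insert the facts of $Y$ one at a time, in increasing order of their number of constants outside $C$. Each is exposed when inserted, because it has a constant occurring only in $Y$. It shares no constant outside $H$ with $\beta$, and $\beta$ stays exposed. By (2), no insertion changes the ratio, so $\rho(Y)$ is a constant $\rho$. Hence
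$$\sum_i c_i\bigl(\chi_i(U)-\rho\,\chi_i(U\setminus\{\beta\})\bigr)\chi_i(Y)=0\quad\text{for all }Y.$$

By linear independence, $\chi_1(U)/\chi_1(U\setminus\{\beta\})=\rho$. Since this holds for every $U$, we get $\Delta_S\chi(X)=\Delta_S\chi_1(X')$, which is 1 by induction. This proves the claim.

Now put $\kappa(S)=\Delta_S\chi(X_0\cup S)$ for $S\subseteq T$. By Möbius inversion,
$$\chi(X_0\cup T')/\chi(X_0)=\prod_{\varnothing\ne S\subseteq T'}\kappa(S)\qquad\text{for all }T'\subseteq T.$$
Let $K(S)$ be the set of constants outside $H$ common to all facts of $S$. If $K(S)=\varnothing$, then $\kappa(S)=1$ by the claim. Otherwise the exponent of $\kappa(S)$ on the right of (3) is $\sum_{\varnothing\ne E\subseteq K(S)}(-1)^{|E|+1}=1$, as on the left. ∎

**Proposition 3.7.** *Every tame character is computable in polynomial time.*

*Proof.* If $X=\varnothing$, return 1. Otherwise let $s$ be the largest number of constants outside $C$ in a fact of $X$, and let $T$ be the set of facts attaining it. These facts are exposed. Let $k$ be the largest number of constants outside $H$ in a fact of $T$.

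Apply (3), in which at most $2^r|T|$ factors are nontrivial. Compute $\chi(X_0)$ recursively. To compute $\chi(X_0\cup T[E])$, expand at $H\cup E$ by Lemma 3.2 and evaluate the children recursively.

Every call decreases $(s,k)$ lexicographically, so the recursion has depth at most $r^2$ and polynomial branching. Up to renaming, only finitely many expansions occur, and they can be built into the algorithm. All divisors are nonzero by Lemma 3.1. Each call returns a probability involving polynomially many coins, so all intermediate values have polynomial size. ∎

### 3.3 Hardness of the Remaining Characters

In this subsection $p$ is rational. A *graph* is a bipartite multigraph whose left and right vertices carry labels in $\{0,1\}$. There are thus four *kinds* of vertices.

A *spin system* has four disjoint finite sets of spins, $I_0,I_1$ for the left kinds and $J_0,J_1$ for the right kinds. Each spin $s$ has a rational weight $c(s)$ of arbitrary sign. Each pair of a left spin $i$ and a right spin $j$ has a *strictly positive* rational weight $M(i,j)$. The partition function is
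$$Z(\Gamma)=\sum_\sigma\prod_v c(\sigma_v)\prod_{uv}M(\sigma_u,\sigma_v),$$
where $\sigma$ gives each vertex a spin of its kind.

The system is *reduced* if no $c(s)$ is zero and spins of the same kind have distinct rows, or columns, in $M$. Any system can be reduced without changing $Z$, by repeatedly merging spins and deleting those of weight zero.

**Lemma 3.8.** *For any spin system and any constant $g$, computing $Z$ reduces to computing $Z$ on graphs of girth greater than $g$.*

*Proof.* Clear denominators, so that all weights are integers. It suffices to reduce from girth at least $g$ to girth greater than $g$, for each $g\ge2$.

Let $\Gamma$ have $n$ edges and girth at least $g$, and let $\ell>n^g$ be prime. Choose $\nu(e)\in\mathbb Z_\ell$ for each edge so that the alternating sum around every cycle of length $g$ is nonzero. This can be done greedily, since each such cycle forbids one value for its last edge.

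Let $\Gamma'$ have vertices $(v,i)$ for $i\in\mathbb Z_\ell$, of the same kind as $v$. For each edge $e=uv$ with $u$ on the left, join $(u,i)$ to $(v,i+\nu(e))$. A cycle of length at most $g$ in $\Gamma'$ would project to a cycle of length $g$ with alternating sum zero. So $\Gamma'$ has girth greater than $g$.

The group $\mathbb Z_\ell$ acts on the spin assignments of $\Gamma'$ and preserves their weights. The fixed assignments are the lifts of assignments of $\Gamma$, and lifting raises the weight to the power $\ell$. Hence $Z(\Gamma')\equiv Z(\Gamma)\pmod\ell$. Polynomially many primes of polynomial magnitude determine $Z(\Gamma)$ by Chinese remaindering. ∎

**Lemma 3.9.** *If a reduced spin system has a block $I_a\times J_b$ on which $M$ has rank at least 2, then $Z$ is #P-hard.*

*Proof.* The entries of $M$ generate a free abelian multiplicative group. Choose a homomorphism $\theta$ from it to $\mathbb Z$ that is nonzero on all ratios and 2×2 cross-ratios of entries other than 1. Put $A=\theta\circ M$. Spins of the same kind have distinct rows or columns in $A$. Moreover,
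$$\delta=A(i_0,j_0)-A(i_0,j_1)-A(i_1,j_0)+A(i_1,j_1)$$
is nonzero for some $i_0,i_1\in I_a$ and $j_0,j_1\in J_b$.

*Statistics.* Given a set of labelled vertices, a *statistic* is a sum $\sum t_{uv}A(\sigma_u,\sigma_v)$ over left–right pairs, with polynomially bounded integers $t_{uv}$. With an oracle for $Z$, we can compute the total weight $\sum_\sigma\prod_v c(\sigma_v)$ of the assignments on which a constant number of statistics take prescribed values.

To see this, separate positive and negative coefficients, obtaining constantly many multisets of pairs $E_j$. Each product $m_j(\sigma)=\prod_{uv\in E_j}M(\sigma_u,\sigma_v)$ lies in an explicit list of polynomially many positive numbers. The graph with $k_j$ copies of each $E_j$ has partition function $\sum_\sigma\prod_v c(\sigma_v)\prod_j m_j(\sigma)^{k_j}$. Vandermonde interpolation in the $k_j$ gives the total weight for each tuple $(m_j)_j$, and applying $\theta$ gives the statistics.

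*Anchors.* Introduce one anchor vertex for each spin $s$, of the kind of $s$. For each left anchor $i$ and right anchor $j$, prescribe $A(\sigma_i,\sigma_j)=A(i,j)$. Because rows and columns are distinct, this says that $\sigma$ restricts on the anchors to a permutation $\pi$ of the spins that preserves kinds and preserves $A$.

The anchors contribute the weight $c_*=\prod_s c(s)\neq0$, whatever $\pi$ is. Write $\sigma=\pi\circ\hat\sigma$. Then $\hat\sigma$ is the identity on anchors and has the same statistics as $\sigma$.

*Restricting the spins.* All other vertices will be left vertices labelled $a$ or right vertices labelled $b$. Let $P$ be the convex hull of the rows of $A$ indexed by $I_a$, and let $Q$ be that of the columns indexed by $J_b$.

The edge directions of a polytope span all differences of its points. The quantity $\delta$ is linear in the difference of its two rows, and also in the difference of its two columns. We may therefore choose $i_0,i_1$ to be the endpoints of an edge of $P$, and then $j_0,j_1$ those of an edge of $Q$, while keeping $\delta\ne0$.

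An edge of $P$ is the set of minimizers of an integer linear form. Evaluated on the row of $\hat\sigma_u$, this form is a statistic between $u$ and the anchors. Prescribe that its sum over all non-anchor left vertices is as small as possible. Each such vertex then has a row on the chosen edge, with a coordinate $x_u\in[0,1]$, where 0 means spin $i_0$ and 1 means spin $i_1$. Do the same on the right, obtaining coordinates $y_v$.

On these spins $A$ is affine in each coordinate. Writing $u,v$ for $\hat\sigma_u,\hat\sigma_v$, we have
$$\delta x_uy_v=A(u,v)-A(u,j_0)-A(i_0,v)+A(i_0,j_0).$$
Taking $v=j_1$ or $u=i_1$ expresses $\delta x_u$ and $\delta y_v$ in the same way. So we can prescribe integer combinations of the $x_u$, $y_v$ and $x_uy_v$.

*The reduction.* We count the independent sets of an ordinary graph $G$ with $n$ nodes, which is #P-hard [18]. Represent each node by a path with two left and two right vertices. For each edge of $G$, select a left vertex of one of its paths and a right vertex of the other. Prescribe
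$$\sum_{\text{path edges}}(x_u+y_v-2x_uy_v)+\sum_{\text{selected pairs}}x_uy_v=0,\qquad \sum_u x_u=2k.$$

All terms of the first equation are nonnegative. It says that each path is constantly 0 or constantly 1, and that the paths with value 1 form an independent set. If $G$ has $N_k$ independent sets of size $k$, the total weight is
$$N_k\,c_*\sum_\pi\bigl(c(\pi i_0)c(\pi j_0)\bigr)^{2(n-k)}\bigl(c(\pi i_1)c(\pi j_1)\bigr)^{2k}.$$
The sum is known and positive, so we obtain $N_k$. ∎

Now suppose that an $H$-character $\chi=\chi_\varphi$ violates (2) on $X,\alpha,\beta$. The sets $F=\mathrm{const}(\alpha)\setminus H$ and $G=\mathrm{const}(\beta)\setminus H$ are nonempty and disjoint. For a graph $\Gamma$ without parallel edges, build a gadget $X(\Gamma)$ as follows.

- Each left vertex $u$ gets a fresh copy $F_u$ of $F$, and a copy of the facts of $X$ over $H\cup F$. The copy $\alpha_u$ of $\alpha$ is omitted if $u$ has label 0.
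- Right vertices are treated in the same way, with $G$ and $\beta$.
- Each edge $uv$ gets a copy of the remaining facts of $X$. It uses $H$, $F_u$, $G_v$ and private copies of all other constants.

**Lemma 3.10.** *There is a spin system with $Z(\Gamma)=\chi(X(\Gamma))$ for all $\Gamma$ of girth greater than $m+2$.*

*Proof.* The *content* $\omega_u$ of a left vertex is the set of signed facts of $W(X(\Gamma))$ that are over $H\cup F_u$ but not over $H$. Right vertices are treated likewise. The content $\omega_{uv}$ of an edge is the set of signed facts over the constants of that edge, but over neither $H\cup F_u$ nor $H\cup G_v$.

Rename contents back to the constants of $X$, so that they range over fixed finite sets. They are independent. The law of a vertex content depends only on its kind, and all edge contents have the same law. An edge is *live* if its content includes a positive fact.

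Define *types* by $\tau_0(v)=(\text{side of }v,\ \omega_v)$ and
$$\tau_{k+1}(v)=\bigl(\tau_0(v),\ \{(\omega_{vw},\tau_k(w)) : vw\text{ is live}\}\bigr).$$

The positive facts of a match of $\varphi$ lie on a connected subgraph with at most $m$ edges, all live. By the girth assumption, it is a tree. By (G), the negative facts of the match lie in the contents of this tree too, and each inequality compares constants of a single vertex or edge (including $H$).

Root the tree at $v$. Suppose that a vertex $v'$, in any world on any such graph, has $\tau_m(v')=\tau_m(v)$. Then the tree has a content-preserving homomorphism sending $v$ to $v'$. The induced map on constants is injective on each vertex and edge, so it transports the match. Hence there is a fixed set of *bad* depth-$m$ types such that $\varphi$ holds exactly when some vertex has a bad type.

For a depth-$m$ type $\tau$, let $N(\tau)$ be its second coordinate and $\tau^-$ its truncation to depth $m-1$. Consider an assignment $v\mapsto\tau_v$ of types. It is the true assignment if and only if, at each $v$, the first coordinate is correct and
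$$\{(\omega_{vw},\tau_w^-): vw\text{ is live}\}=N(\tau_v).$$
This follows by induction on the depth of truncation. Expand each of these equalities using
$$[U=N]=\sum_{S\subseteq N}(-1)^{|N\setminus S|}[U\subseteq S].$$

Take as spins the pairs $(\tau,S)$ with $\tau$ not bad and $S\subseteq N(\tau)$. The weight of $(\tau,S)$ is $(-1)^{|N(\tau)\setminus S|}$ times the probability that a vertex of the given kind has the first coordinate of $\tau$. The weight between $(\tau,S)$ and $(\tau',S')$ is the probability that an edge either is not live, or has a content $\omega$ with $(\omega,\tau'^-)\in S$ and $(\omega,\tau^-)\in S'$. This weight is at least $(1-p)^{|X|}>0$. Independence of the contents gives $Z(\Gamma)=\chi(X(\Gamma))$. ∎

The weights have signs, so reducing this system may remove spins. We must check that the violation of (2) survives inside a single block.

**Lemma 3.11.** *After reduction, the system of Lemma 3.10 has a block of rank at least 2.*

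*Proof.* We first show that changing one label changes $\chi(X(\Gamma))$ by a bounded factor. Consider a left vertex $u$; right vertices are symmetric. If the relation of $\alpha$ is not negated in $q$, let $O=\{\alpha_u\}$. Otherwise let $O$ consist of $\alpha_u$ and all facts of $X(\Gamma)$ with the same constants outside $C$.

If no fact of $O$ appears positively in the world, then no match uses a fact of $O$ with either sign. In the first case this is immediate. In the second case, the guard of such a negative fact would lie in $O$, by (G) and because $\alpha$ is exposed.

Let $z$ be the probability that $\varphi$ fails after deleting all signed versions of facts of $O$. It does not depend on the label of $u$, and
$$(1-p)^{|X|}z\le\chi(X(\Gamma))\le z. \tag{4}$$

Suppose now that all blocks have rank one. Factor each as a product of two positive vectors. Then $Z(\Gamma)$ is a product of one factor per vertex. Write this factor as $L_a(n)$ for a left vertex labelled $a$, and as $R_b(n)$ for a right vertex labelled $b$, where $n\in\mathbb N^2$ counts the neighbours by label. None of these factors vanishes, since $Z$ is positive on stars.

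Let $e_0,e_1$ be the unit vectors. The sequences $L_a(ke_b)$ and $R_b(ke_a)$ are nonzero linear combinations of $k$-th powers of positive numbers. So the limits
$$\lambda_{ab}=\lim_k|L_a(ke_b)|^{1/k},\qquad \rho_{ab}=\lim_k|R_b(ke_a)|^{1/k}$$
exist and are positive.

Take a left root with $k$ children labelled $b$, each of which has further leaf neighbours counted by $n$. Compare the two labels of the root using (4), take $k$-th roots, and let $k\to\infty$. This gives
$$\lambda_{0b}|R_b(n+e_0)|=\lambda_{1b}|R_b(n+e_1)|. \tag{5}$$

Write $[x_{ab}]=x_{00}x_{11}/(x_{01}x_{10})$. With $n=0$, equation (5) gives $[\lambda_{ab}]\,[|R_b(e_a)|]=1$. By symmetry, $[\rho_{ab}]\,[|L_a(e_b)|]=1$.

Applying (5) $k$ times gives $\lambda_{0b}^k|R_b(ke_0)|=\lambda_{1b}^k|R_b(ke_1)|$. Hence $\lambda_{0b}\rho_{0b}=\lambda_{1b}\rho_{1b}$, and so $[\lambda_{ab}][\rho_{ab}]=1$.

Together, these equations give $[|L_a(e_b)R_b(e_a)|]=1$. But the numbers $L_a(e_b)R_b(e_a)$ are the values of $Z$ on a single edge, which are the four terms of (2). This contradicts the choice of $X,\alpha,\beta$. ∎

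*Proof of Theorem 3.5.* Tame characters are covered by Proposition 3.7. For rational $p$, a character that is not decoupled is #P-hard by Lemmas 3.8–3.11. By Lemma 3.2, every descendant of $\chi$ reduces to $\chi$.

In the generic case, fix a descendant that violates (2). At all but finitely many rational $p$, the violation persists and the coefficients of the reduction are defined. ∎

## 4 Computing Drastic-Shapley Values

### 4.1 Guarded Queries

From now on, expansions and tameness are generic. It remains to undo the integral in (1). This needs care for the signed measure, where two characters can differ only by a change of the parameter $p$, so that their integrals might cancel.

**Theorem 4.1.** *Let $q$ be a UCQ¬ whose negated atoms and inequalities are guarded. For each of the signed, positive and impact measures, computing the score on databases without exogenous facts is in FP or is #P-hard.*

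*For the positive and impact measures, it is in FP if all initial characters of $q$ are tame, and #P-hard otherwise.*

*Proof.* If all initial characters are tame, then (1), Lemma 3.2 and Proposition 3.7 give an algorithm. For the rest we may assume FP ≠ #P, since otherwise every problem is #P-hard.

It suffices to treat each of the finitely many pairs $(\alpha,D_0)$ of Lemma 3.2(b) separately. The score on $D_0\cup X$ is
$$\Lambda(X)=\sum_i\int_0^1c_i(p)\chi_i(X;p)\,dp.$$
A character that is identically 1 contributes a constant, and we discard it. Every other character is a nonconstant polynomial on some gadget, since characters equal 1 at $p=0$. Summing such gadgets gives a gadget $Y$ for which all the polynomials $y_i(p)=\chi_i(Y;p)$ are nonconstant.

Call $t$ *regular* if it is not a critical value or an endpoint value of any $y_i$ on $[0,1]$. Only finitely many $t$ are irregular. For a tuple $f=(f_i)$ of polynomials and regular $t$, put
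$$\Psi_f(t)=\sum_i\ \sum_{p\in(0,1):\,y_i(p)=t}\frac{f_i(p)}{|y_i'(p)|}.$$
A change of variables gives
$$\sum_i\int_0^1f_i\,y_i^k\,dp=\int_0^1t^k\,\Psi_f(t)\,dt. \tag{6}$$
For $f_i=c_i\chi_i(X)$, the left side is the value of $\Lambda$ on the sum of $X$ and $k$ copies of $Y$.

*Step 1: for fixed regular rational $t$, the oracle computes $\Psi_f(t)$.* Let $N$ be a polynomial bound on the degrees of the $f_i$, and let $g$ be any tuple of polynomials of degree at most $N$.

The set $\{t:\Psi_g(t)>0\}$ is a projection of a semialgebraic set whose variables are $t$ and its preimages under the $y_i$. That set is defined by boundedly many polynomials of degree $O(N)$ in boundedly many variables. By the Milnor–Thom bound, such a set has $N^{O(1)}$ connected components [4, Chapter 7]. So $\Psi_g$ changes sign at most $K=N^{O(1)}$ times.

Suppose the moments (6) of $\Psi_g$ vanish for all $k\le K$. Integrating against a polynomial with the same sign changes shows that $\Psi_g$ vanishes at every regular point.

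We therefore query the first $K+1$ moments of $\Psi_f$. By linear algebra we find a tuple $g$ of degree at most $N$ with the same moments. Then $\Psi_f(t)=\Psi_g(t)$, and we evaluate this in the fixed number field generated by the preimages of $t$.

*Step 2: the hard case.* As a function of $X$, the value $\Psi_f(t)$ is a finite linear combination of the multiplicative functions $\chi_i(\cdot\,;p)$ with $y_i(p)=t$. After merging equal functions, the coefficient of $\chi_i(\cdot\,;p)$ is
$$\mu_i(p)=\sum\left\{\frac{c_j(p')}{|y_j'(p')|}\ :\ p'\in(0,1),\ \chi_j(\cdot\,;p')=\chi_i(\cdot\,;p)\right\},$$
where the sum ranges over pairs $(j,p')$.

If $p$ is rational and $\mu_i(p)\ne0$, the argument of Lemma 3.2 recovers $\chi_i(X;p)$ from the oracle. Hence, by Theorem 3.5, $\Lambda$ is #P-hard if some non-tame $\chi_i$ has $\mu_i(p)\neq0$ for infinitely many rational $p$.

*Step 3: the remaining case.* Suppose there is no such character, and let $\chi_i$ be non-tame. The condition $\chi_j(\cdot\,;p')=\chi_i(\cdot\,;p)$ defines an algebraic set of pairs $(p,p')$. The following two subsets of $(0,1)$ are therefore semialgebraic:

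- the set of $p$ with $\mu_i(p)\ne0$;
- the set of $p$ such that $\chi_i(\cdot\,;p)=\chi_j(\cdot\,;p')$ for some $p'$ and some tame $\chi_j$.

The first contains finitely many rationals by assumption. So does the second. Otherwise a #P-hard function $\chi_i(\cdot\,;p)$ could be computed in polynomial time, by evaluating the polynomial $\chi_j(X)$ at a fixed algebraic number $p'$.

A semialgebraic subset of the line that contains finitely many rationals is finite. So for all but finitely many $t$, the non-tame terms of $\Psi_f(t)$ cancel among themselves. By (6) with $k=0$, they contribute nothing to $\Lambda$. The tame terms are computable by Proposition 3.7, so $\Lambda\in\mathrm{FP}$.

*Step 4: the positive and impact measures.* Suppose $\chi_j(\cdot\,;p')=\chi_i(\cdot\,;p)$ with $p,p'\in(0,1)$. Take an inclusion-minimal gadget $X$ on which this function is less than 1.

Under these two measures, the positive facts of any match form a gadget on which the character is less than 1. By minimality, each of the two clauses holds exactly when all coins of $X$ succeed. Thus $1-p^{|X|}=1-p'^{|X|}$, and $p=p'$.

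Distinct generic characters agree at only finitely many $p$. Hence $\mu_i(p)=c_i(p)/|y_i'(p)|\ne0$ for all but finitely many $p$, and Step 2 applies to every non-tame $\chi_i$. ∎

**Example 4.2.** For $\exists x,y\,R(x)\wedge S(x,y)\wedge T(y)$, take $\alpha=R(c)$ and $D_0=\{\alpha\}$. The influence is a difference of two distinct characters. Both equal $1-p^3$ on $\{R(a),S(a,b),T(b)\}$ and equal 1 on its proper subsets, so (2) fails. This conjunctive query is thus #P-hard without exogenous facts, which answers the question of [7].

For $q_0$, take the player $S(c,d)$ with $D_0=\{S(c,d)\}$. Let $X=\{S(a,b'),S(a,b),S(a',b)\}$ for the signed measure, and add $A(a)$ and $B(b)$ for the impact measure. Let $i$ and $j$ indicate the presence of $-A(a)$ and $-B(b)$ in the world. For every character in the expansion, the four terms of (2) for the facts $S(a,b')$ and $S(a',b)$ are
$$\mathbb E\bigl[(1-pij)(1-\kappa i)^{\varepsilon}(1-\kappa j)^{\varepsilon'}\bigr],\qquad \varepsilon,\varepsilon'\in\{0,1\},$$
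with $\kappa=p^2$ and $\kappa=p$ respectively. This 2×2 matrix is a product of three invertible matrices, so (2) fails. All coefficients of the expansion are positive on $(0,1)$, so Step 2 applies. Both measures are #P-hard.

### 4.2 Unguarded Queries

Recall that #P₁ is the class of #P functions with unary input.

**Theorem 4.3.** *There is an unguarded UCQ¬ without inequalities whose signed score is #P₁-hard and lies in FP/poly. It is therefore not in FP unless #P₁ ⊆ FP, and not #P-hard unless the polynomial hierarchy collapses.*

*Proof.* We use the following form of [5, Corollary 3.2]. For a constant-free conjunctive query $\Upsilon$ over $R_1,\dots,R_s$, let $P_n(x_1,\dots,x_s)$ be the probability that it holds on an $n$-element domain when each possible $R_i$-fact is present independently with probability $x_i$. For some $\Upsilon$, computing the polynomial $P_n$ from $n$ in unary is #P₁-hard.

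Take new unary relations $A,U_0,\dots,U_s$. Obtain $\Upsilon'$ from $\Upsilon$ by adding $U_0(x)$ for each variable $x$, and replacing each atom $R_i(\bar x)$ with
$$\exists z\ U_i(z)\wedge\bigl(R_i'(\bar x,z)\vee\neg R_i'(\bar x,z)\bigr).$$
Our query is $(\exists x\,A(x))\vee\Upsilon'$, with the disjunctions distributed.

*Upper bound.* For each tuple over the domain, exactly one of $+R_i'(\bar a,b)$ and $-R_i'(\bar a,b)$ is a player, and the query treats the two alike. This player is null unless $\bar a$ lies in $U_0$ and $b$ lies in $U_i$. So, up to null players and isomorphism, the game depends only on the sizes of the unary relations.

The score of a remaining player depends only on these sizes, its relation, and the equality pattern of $\bar a$. All scores for a given input size thus fit in polynomial advice. If the problem were #P-hard, then NP ⊆ P/poly and the polynomial hierarchy would collapse [14].

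*Lower bound.* Let $n_i=|U_i|$, and let $z(p)$ be the probability that the signed version of $\Upsilon'$ fails. If there are $k+1$ facts in $A$, each has score $\int_0^1(1-p)^kz(p)\,dp$. The polynomial $z$ has polynomially bounded degree, so polynomially many of these moments determine it.

Now take $p=1/2$ and condition on the numbers $m_i$ of successful $U_i$-facts. This gives
$$1-z(1/2)=\sum_{m_0\le n_0,\dots,m_s\le n_s}\ \prod_{i}2^{-n_i}\binom{n_i}{m_i}\cdot P_{m_0}\bigl(1-2^{-m_1},\dots,1-2^{-m_s}\bigr).$$
Varying the $n_i$ gives a triangular system with nonzero diagonal. Solving it yields $P_n$ on a grid of any polynomial size, and interpolation gives $P_n$. ∎

## 5 Queries without Negation

### 5.1 Exogenous Facts Change the Frontier

One might expect the tractable UCQs of Theorem 4.1 to be exactly the safe ones. The following query shows that there are more. Every atom below, except $R(x)$ and $T(y)$, has arguments $(x,y)$, and juxtaposition means conjunction. Let
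$$\psi_L=A_1A_2A_3,\qquad \psi_R=B_1B_2,$$
$$\psi_M=A_1A_2S_1\vee A_1S_1S_2\vee A_2A_3S_1S_2S_3\vee B_1S_3\vee B_2S_2S_3,$$
$$q_*=\exists x,y\ \bigl(R(x)\psi_L\vee\psi_M\vee\psi_RT(y)\bigr).$$

**Theorem 5.1.** *The drastic Shapley value of $q_*$ is #P-hard when exogenous facts are allowed, and is in FP when they are not.*

*Proof.* No disjunct of $q_*$ is redundant. A chain of disjuncts sharing atoms leads from the one containing $R$ to the one containing $T$. So $q_*$ is unsafe, and counting its satisfying sub-databases that contain a prescribed set of facts is #P-hard [15, Definition 2.4 and Theorem 2.2]. For connected constant-free UCQs, this problem reduces to the Shapley value with exogenous facts [6, Corollary 4.1].

Now assume there are no exogenous facts. Let $z(D)$ be the probability that $q_*$ fails, as a polynomial in $p$. Since $I_\alpha(D)=(z(D\setminus\{\alpha\})-z(D))/p$, it suffices to compute $z(D)$.

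For an ordered pair $(a,b)$ and $i,j\in\{0,1\}$, let
$$m_{ab}(i,j)=\Pr[\neg\psi_M\wedge\neg(i\wedge\psi_L)\wedge\neg(j\wedge\psi_R)\text{ at }(a,b)].$$
Then $z(D)=\mathbb E\prod_{a,b}m_{ab}(R(a),T(b))$, where the expectation is over the unary facts. If every $m_{ab}$ has rank one, this splits into one factor for each $R(a)$ and each $T(b)$, and is easy to compute.

The matrix $m_{ab}$ has rank one exactly when $\psi_L$ and $\psi_R$ are independent given $\neg\psi_M$. We check this for every set of binary facts that $D$ may have on $(a,b)$.

If some $A_i$ or $B_i$ is missing, then $\psi_L$ or $\psi_R$ is impossible. If some $S_i$ is missing, the surviving terms of $\psi_M$ that mention an $A_j$ share no atom with those that mention a $B_j$. Independence follows in both cases.

Suppose all eight facts are present, and let $s_i$ indicate the success of $S_i$. Given $s_1,s_2,s_3$, the first three terms of $\psi_M$ all fail with probability $g$, and the last two both fail with probability $d$, where
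$$g_0=1-p^2s_1-p(1-p)s_1s_2,\qquad g=g_0-p^2(1-p)s_1s_2s_3,$$
$$d=1-ps_3-p(1-p)s_2s_3.$$
Conditioning on $\psi_L$ replaces $g$ with $1-s_1$. Conditioning on $\psi_R$ replaces $d$ with $1-s_3$. Independence is therefore equivalent to $\mathbb E[gd]=\mathbb E[g_0]\,\mathbb E[d]$. Indeed,
$$\mathbb E[gd]-\mathbb E[g_0]\mathbb E[d]=p^2(1-p)^2(p^3-p^4)-p^2(1-p)\cdot p^3\cdot(1-p)^2=0.\qquad∎$$

The cancellation holds for every $p$, as the Shapley value requires. Its special case $p=1/2$ also shows that Conjecture 1.2 of [1] fails unless FP = #P.

### 5.2 Deciding the Classification

Tameness quantifies over infinitely many gadgets. For UCQs, a finite test suffices to classify the query.

**Theorem 5.2.** *There is an algorithm that, given a UCQ without negation or inequalities, correctly reports either that its drastic Shapley value without exogenous facts is in FP, or that it is #P-hard.*

We use an auxiliary identity. Let $\chi$ be an $H$-character and $E$ a nonempty set of constants outside $H$. Let $P$ and $D$ be $H$-gadgets with $P[E]=P$ and $D[E]=\varnothing$. For $F\subseteq E$, let $P^F$ be a copy of $P$ in which all constants outside $H\cup F$ are fresh. The *cut identity* is
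$$\chi\Bigl(D\cup\bigcup_{|E\setminus F|\text{ even}}P^F\Bigr)=\chi\Bigl(D\cup\bigcup_{|E\setminus F|\text{ odd}}P^F\Bigr). \tag{7}$$

**Lemma 5.3.** *Every tame character of a UCQ satisfies (7).*

*Proof.* We use induction on $|E|$. All facts are exposed, so (3) gives $\chi(X)=\prod_{A}\chi(X[A])^{(-1)^{|A|+1}}$. Apply this to both sides and compare factors.

If $A$ contains a constant of $D$ outside $E$, the two factors are equal. If $\varnothing\ne A\subsetneq E$, they are equal by expanding at $H\cup A$ and applying the induction hypothesis to $E\setminus A$.

Every remaining nontrivial factor comes from a single copy $P^F$. It equals $\chi(P[A_0])$, where $A_0$ is the corresponding set of constants of $P$. For fixed $A_0$, the sets $F$ that occur are all subsets of $E$, except that supersets of $A_0$ are excluded when $A_0\subsetneq E$. In either case both parities occur equally often. ∎

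Call a database *hierarchical over $H$* if, for any two constants outside $H$, the sets of facts containing them are nested or disjoint.

The *$H$-profile* of a database is the set of conjunctive queries with at most $m$ atoms and constants in $H$ that it satisfies by an assignment avoiding $H$. Profiles form a finite commutative monoid, of computably bounded size, under unions that share only constants of $H$. For $H\subseteq H'$, the $H'$-profile determines the $H$-profile.

Let $v_H(X)$ be the distribution of the profile of a random subset of $X$, in which each fact is kept with probability $p$. We view it as an element of the monoid algebra $\mathcal A$. Characters are linear forms in $v_H(X)$.

**Lemma 5.4.** *Let $\Phi$ be a polynomial of degree at most $d$ with $\Phi(v_H(X))\ne0$ for some $X$ that is hierarchical over $H$. Then $\Phi(v_H(X'))\neq0$ for some $X'$ whose size is computably bounded in $q$, $|H|$ and $d$. Each fact of $X'$ is obtained from a fact of $X$ by renaming constants outside $H$.*

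*Proof.* Write $X=D_0\cup(X_1\oplus\dots\oplus X_n)$, where $D_0$ is over $H$ and each $X_i$ is connected through constants outside $H$.

The entries of $v_H$ sum to 1, so $\Phi$ can be taken homogeneous. Its value is then a linear form, depending on $D_0$, in the element $\prod_i v_H(X_i)^{\otimes d}$ of $\mathcal A^{\otimes d}$. The subalgebra generated by these factors is spanned by products of at most $\dim\mathcal A^{\otimes d}$ of them. Replacing the $X_i$ by copies of some of them, we may assume $n$ is bounded.

Each $X_i$ is connected and hierarchical, so some constant outside $H$ occurs in all its facts. Add these $n$ constants to $H$ and repeat. The degree of $\Phi$ does not increase. After $r$ rounds, all facts are over a set of bounded size. ∎

*Proof of Theorem 5.2.* Two clauses have the same character exactly when they hold on the same gadgets, and it suffices to check gadgets with at most $m$ facts. Expansions are therefore computable. Proposition 3.7 and Lemma 3.6 use decoupling only for descendants with at most $h=r^3+r$ more constants than the initial character.

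The algorithm lists, up to renaming, the descendants of initial characters with at most $h+2r$ additional constants. It tests (2) and (7) on all inputs up to the size bounds obtained below. If a test fails, some initial character is not tame, by definition or by Lemma 5.3. The problem is then #P-hard by Theorem 4.1. Suppose all tests succeed.

*Identity (7) holds for all $D$ and all $P$ hierarchical over $H\cup E$.* For fixed $P$, the difference of its two sides has the form
$$\sum_{D'\subseteq D}p^{|D'|}(1-p)^{|D\setminus D'|}\,\eta(D'),$$
where $\eta(D')$ depends only on the $(H\cup E)$-profile of $D'$.

If the identity fails, it fails for a minimal $D'$ with $\eta(D')\ne0$. Such a $D'$ has bounded size, since keeping one witness for each query in the profile preserves the profile. With $D'$ fixed, the difference is a polynomial of degree at most $2^r$ in $v_{H\cup E}(P)$. Lemma 5.4 then gives a failure of bounded size, which the test excludes.

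*Identity (2) holds for descendants with at most $h$ additional constants.* Fix $\alpha,\beta$, let $H'=H\cup\mathrm{const}(\alpha)\cup\mathrm{const}(\beta)$, and fix the facts over $H'$. The difference of the two sides of (2) is a function $\Phi(X)$ of the remaining $H'$-gadget $X$. It is a quadratic polynomial in the values of children. By Lemma 5.4 and the test, $\Phi$ vanishes on gadgets that are hierarchical over $H'$.

Let $K$ be a finite set of constants outside $H'$. Call a gadget *layered* if it is a union of parts $P_E$, for $E\subseteq K$, such that:

- the constants of each fact of $P_E$ meet $K$ exactly in $E$;
- different parts share only constants of $H'\cup K$;
- each part is hierarchical over $H'\cup K$.

Every gadget is layered for a suitable $K$. Order the subsets of $K$ by increasing size, breaking ties arbitrarily. We show that $\Phi(X)=0$ for layered $X$, by induction on the last $E$ with $P_E\neq\varnothing$. If $|E|\le1$, then $X$ is hierarchical over $H'$.

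Otherwise let $P=P_E$. Obtain $X_t$ from $X$ by adding $t$ fresh copies of $P^F$ for each $F\subsetneq E$. This gadget is layered: $P^F$ joins the part for $F$, and it is hierarchical because the renamed constants of $E\setminus F$ occur in all its facts.

For $t\ge1$, identity (7) removes $P$ together with one copy of every other even $P^F$, and adds the odd ones. It leaves the values of all the children unchanged. The result is layered with an earlier last part, so $\Phi(X_t)=0$ for all $t\ge1$.

Expanding at $H'\cup E$ shows that $t\mapsto\Phi(X_t)$ is a linear combination of $t$-th powers of nonzero elements of $\mathbb Q(p)$. It therefore vanishes at $t=0$ too.

All instances of (2) used by Proposition 3.7 thus hold, and the problem is in FP. ∎

## 6 Concluding Remarks

For guarded queries without exogenous facts, all three drastic measures obey an FP/#P-hard dichotomy. In each case, hardness comes from an interaction between two exposed facts that share only fixed constants. Lemma 3.2 and Theorem 3.5 at $p=1/2$ give the same kind of dichotomy for the Banzhaf values $I_\alpha(D;1/2)$ of the three games.

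Three questions remain open here. We do not know whether the classification is decidable in the presence of negation. We have not treated unguarded inequalities, for which the expansions of Lemma 3.2 are no longer sums of multiplicative functions. Finally, Theorem 4.3 relies on the signed measure treating present and absent facts alike, so the positive and impact measures may still admit dichotomies on all UCQ¬s.

## References

1. A. Amarilli. Uniform reliability for unbounded homomorphism-closed graph queries. *ICDT*, 2023. arXiv:2209.11177.
2. A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science* 18(1), 2022.
3. A. Amarilli and B. Kimelfeld. Uniform reliability of self-join-free conjunctive queries. *ICDT*, 2021. arXiv:1908.07093.
4. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd edition, Springer, 2006.
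5. P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015. arXiv:1412.1505.
6. M. Bienvenu, D. Figueira and P. Lafourcade. When is Shapley value computation a matter of counting? *PODS*, 2024. arXiv:2312.14529.
7. M. Bienvenu, D. Figueira and P. Lafourcade. Responsibility measures for conjunctive queries with negation. *ICDT*, 2026. arXiv:2601.04868.
8. A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science* 348, 2005.
9. N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6), 2012.
10. D. Deutch, N. Frost, B. Kimelfeld and M. Monet. Computing the Shapley value of facts in query answering. *SIGMOD*, 2022.
11. M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures & Algorithms* 17, 2000.
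12. J. Faben and M. Jerrum. The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing* 11, 2015.
13. M. Freedman, L. Lovász and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the AMS* 20, 2007.
14. R. Karp and R. Lipton. Some connections between nonuniform and uniform complexity classes. *STOC*, 1980.
15. B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021. arXiv:2008.00896.
16. E. Livshits, L. Bertossi, B. Kimelfeld and M. Sebag. The Shapley value of tuples in query answering. *Logical Methods in Computer Science* 17(3), 2021.
17. G. Owen. Multilinear extensions of games. *Management Science* 18(5), 1972.
18. J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12(4), 1983.
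19. A. Reshef, B. Kimelfeld and E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. *PODS*, 2020. arXiv:1912.12610.
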